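# Fixed Versus Rotating Allocation of Treatment Across Multiple Sub-populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A limited treatment resource can be divided among sub-populations once, or moved between them indefinitely. We ask how much continual movement gains when every epidemic starts at its full treatment equilibrium. We consider $n$ independent susceptible–infected–susceptible epidemics that treatment can suppress but not eradicate, with costless reallocation. Benefit is the long-term average reduction in the number of infected hosts. We show that a periodic schedule can outperform every equilibrium, but that the best fixed allocation always retains three quarters of the benefit of any schedule. No larger fraction holds for all $n$, even when the sub-populations differ only in their time scales. For two sub-populations sharing a divisible budget, the sharp fraction is four fifths, and reallocation lowers the infection burden by at most a quarter. For any $n$ it can at most halve the burden, and this bound is sharp when the resource comes in indivisible teams. With a divisible budget there is no gain if an additional recovery costs the same everywhere.

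## 1 Introduction

Staff and equipment for disease control are often shared between several epidemics. A fixed assignment is easy to administer, whereas rotation calls for repeated intervention. A planner therefore needs to know how much is lost by keeping the assignment fixed.

Time-dependent allocation between two regions was studied by Rowthorn et al. (2009) for susceptible–infected–susceptible (SIS) epidemics, and by Ndeffo Mbah and Gilligan (2011) for infections with temporary immunity. Anderson et al. (2012) gave conditions under which a tight annual budget should go to one group at a time. Dangerfield et al. (2019) considered fixed allocations across $n$ independent SIS epidemics. They showed that the optimum *saturates* a subset of sub-populations, holding them at their full treatment equilibria, and they approximated the choice of subset by a knapsack problem. They also noted that reaching saturation can take more resource than maintaining it, so that reallocating the surplus should help.

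That benefit comes from reaching a better equilibrium. It is absent if every epidemic starts at saturation, because a fixed allocation then attains the best equilibrium that the budget can support. One might expect reallocation to have nothing left to offer in this case. We ask:

- Can a schedule that never settles outperform every equilibrium?
- If so, what is the largest possible gain?
- When is a fixed allocation exactly optimal?

The comparison of cycles with equilibria is classical in periodic control (Gilbert 1977). Conditions for a periodic input to outperform a constant input with the same mean are known for scalar systems (Bayen et al. 2020) and for linear systems with nonlinear output (Massas and Margaliot 2026). Those results constrain a time average, whereas our budget couples several nonlinear systems at every instant. Guarantees for static policies that hold for all parameter values have been proved in the pricing of reusable resources (Besbes et al. 2022; Elmachtoub and Shi 2023). We know of no such guarantee for SIS epidemics sharing a treatment capacity.

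For independent epidemics that treatment cannot eradicate, started at saturation, we show that the supremum of the ratio of dynamic to fixed benefit is exactly $4/3$. For two sub-populations with a divisible budget it is exactly $5/4$. The upper bounds use the method of dissipation inequalities (Willems 1972; Angeli et al. 2012), and the lower bounds come from explicit periodic schedules.

## 2 Methods

### 2.1 Model

We use the model of Dangerfield et al. (2019), allowing the allocation to vary in time. Sub-population $i$ has $N_i$ hosts, and its infected proportion satisfies

$$\frac{dI_i}{dt}=\mu_i\left[\beta_iI_i(1-I_i)-I_i-\eta_i\min(I_i,\gamma_i(t))\right].\tag{1}$$

The rates of transmission, $\beta_i$, and of recovery through treatment, $\eta_i$, are measured relative to the natural recovery rate $\mu_i$. The rates $\mu_i$ can be scaled out for fixed allocations. We retain them because a schedule needs a common clock.

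At most a proportion $\gamma_i(t)\ge0$ of hosts can be under treatment. Each treated host occupies $k_i$ units of resource, and the budget $M>0$ requires

$$\sum_i k_iN_i\gamma_i(t)\le M\quad\text{for all }t.\tag{2}$$

The endemic equilibria with no treatment and with full treatment are $C_0^{(i)}=1-1/\beta_i$ and $C_T^{(i)}=1-(1+\eta_i)/\beta_i$. **Throughout, we assume**

$$0<\eta_i<\beta_i-1,\qquad I_i(0)=C_T^{(i)}.\tag{3}$$

The first condition says that treatment cannot eradicate infection.

**Table 1** Derived parameters. Each can take any positive value, independently of the others.

| Parameter | Definition | Description |
|---|---|---|
| $v_i$ | $N_i\eta_i/\beta_i$ | Hosts saved by saturation (the knapsack value) |
| $\phi_i$ | $(\beta_i-1-\eta_i)/\eta_i$ | Hosts still infected at saturation, per host saved |
| $a_i$ | $k_iv_i$ | Cost scale (the knapsack weight is $a_i\phi_i$) |
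| $\lambda_i$ | $\mu_i\eta_i$ | Recovery rate added by treatment |

Using Table 1, write $I_i=(\eta_i/\beta_i)(\phi_i+y_i)$ and $\gamma_i=(\eta_i/\beta_i)c_i$. Then

$$\dot y_i=\lambda_i\,[s_i(y_i)-u_i],\qquad s_i(y)=(\phi_i+y)(1-y),\qquad u_i=\min(\phi_i+y_i,c_i),\tag{4}$$

with $y_i(0)=0$ and $\sum_i a_ic_i\le M$. Saturation is $y_i=0$, the untreated equilibrium is $y_i=1$, and $[0,1]$ is invariant. We omit the index when discussing one sub-population.

### 2.2 Fixed and Dynamic Allocation Strategies

A *schedule* is a measurable allocation $c(t)$ satisfying the budget. Let $\langle\cdot\rangle_T$ denote the average over $[0,T]$. The *burden* and *benefit* of a schedule are

$$J=\liminf_{T\to\infty}\Big\langle\sum_i v_i(\phi_i+y_i)\Big\rangle_T,\qquad V=\limsup_{T\to\infty}\Big\langle\sum_i v_i(1-y_i)\Big\rangle_T.$$

Thus $J$ is the average number of infected hosts, and $V=J_0-J$, where $J_0=\sum_i v_i(1+\phi_i)$ is the untreated burden. We write $V_{\rm dyn}$ for the supremum of $V$ over schedules and $V_{\rm fix}$ for the supremum over constant schedules. The corresponding burdens are $J_{\rm dyn}$ and $J_{\rm fix}$.

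Let $g(c)$ be the limit of $1-y$ under a constant allocation $c$. If $c\ge\phi$, then $g(c)=1$. If $c<\phi$, then $y$ increases to the unique root of $s(y)=c$ in $(0,1]$, so $p=g(c)$ satisfies

$$c=p(1+\phi-p),\qquad \phi-c=(1-p)(\phi-p),\qquad 0\le p<\min(1,\phi),\qquad p\le c.\tag{5}$$

In particular, $g(s(y))\ge1-y$ on $[0,1]$. Hence

$$\sum_i a_is_i(y_i)\le M\quad\Longrightarrow\quad\sum_i v_i(1-y_i)\le V_{\rm fix}.\tag{6}$$

If $y(t)$ converges under some schedule, averaging (4) shows that its limit satisfies the hypothesis of (6). Therefore $V>V_{\rm fix}$ is possible only if prevalence never settles.

### 2.3 Model Analysis

We first bound the gain for any number of sub-populations. We then improve the bound for two sub-populations and give a condition under which the gain vanishes.

#### 2.3.1 A Fixed Allocation Retains Three Quarters of the Benefit

**Theorem 1** *Under (3), for every $n$,*

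$$V_{\rm dyn}\le\tfrac43V_{\rm fix},\qquad J_{\rm dyn}\ge\tfrac12J_{\rm fix}.$$

*Both inequalities remain true if (2) is replaced by any non-empty, time-independent set of permitted allocations.*

*Proof* We compare a schedule with the fixed allocations that it passes through. For one sub-population, with $0<y\le1$ and $c\ge0$, we claim that

$$1-y\le\frac43g(c)+\frac{1+3y}{3y(\phi+y)}\,[s(y)-u],\tag{7}$$

$$\phi+1-g(c)\le2(\phi+y)+\frac1y\,[s(y)-u].\tag{8}$$

Let $q=\phi+y-u\ge0$, which measures the infected hosts left untreated, and let $p=g(c)$. Since $s(y)-u=q-y(\phi+y)$, the claims are equivalent to

$$4(1-p)y(\phi+y)\le(1+3y)q,\qquad 1-p\le y+q/y.$$

Both are immediate if $c\ge\phi$, since then $p=1$. If $c<\phi$, then $u=c$, and (5) gives $q=y+(1-p)(\phi-p)\ge y$. This proves the second inequality. The first follows from the identity

$$(1+3y)q-4(1-p)y(\phi+y)=(1-y)(1-p)(\phi-p)+y(1-y)(1-2p)^2+4y^2p^2,\tag{9}$$

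in which every term on the right is non-negative.

We next deduce that, along any schedule,

$$\langle1-y\rangle_T\le\tfrac43\langle g(c)\rangle_T+O(1/T),\qquad \langle\phi+1-g(c)\rangle_T\le2\langle\phi+y\rangle_T+O(1/T).\tag{10}$$

If $y\equiv0$, then $c\ge\phi$ almost everywhere and (10) is clear. Otherwise $y(t_0)>0$ for some $t_0$, and $y$ stays positive afterwards because $\dot y\ge-\lambda(1+\phi)y$. For any positive continuous function $\psi$ on $(0,1]$,

$$\int_{t_0}^T\psi(y)[s(y)-u]\,dt=\frac1\lambda\int_{y(t_0)}^{y(T)}\psi(z)\,dz\le\frac1\lambda\int_{y(t_0)}^1\psi(z)\,dz.$$

This bound is independent of $T$, so integrating (7) and (8) gives (10).

At each time, $c(t)$ is a permitted fixed allocation. Hence $\sum_i v_ig_i(c_i(t))\le V_{\rm fix}$ and $\sum_i v_i(\phi_i+1-g_i(c_i(t)))\ge J_{\rm fix}$. Multiplying (10) by $v_i$, summing and letting $T\to\infty$ completes the proof. □

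#### 2.3.2 Two Sub-populations

**Theorem 2** *Under (2) and (3) with $n=2$,*

$$V_{\rm dyn}\le\tfrac54V_{\rm fix},\qquad J_{\rm dyn}\ge\tfrac34J_{\rm fix}.$$

*Proof* By Appendix A, we may assume that either sub-population can be saturated alone, that is, $a_i\phi_i\le M$. Let $\Delta=a_1\phi_1+a_2\phi_2-M$. If $\Delta\le0$, saturating both is optimal, so suppose $\Delta>0$.

Consider saturating the other sub-population and giving the remainder to $i$. By (5), $y_i$ then tends to a level $\ell_i\in(0,1]$ with

$$\Delta=a_i\ell_im_i,\qquad m_i:=\ell_i+\phi_i-1>0.$$

Therefore $L:=v_1+v_2-V_{\rm fix}$ satisfies $0\le L\le v_i\ell_i$ for both $i$. Along a schedule, define

$$x_i=\min(y_i/\ell_i,1),\qquad E=1-x_1-x_2.$$

Since $v_iy_i\ge Lx_i$,

$$\sum_i v_i(1-y_i)\le V_{\rm fix}+LE.\tag{11}$$

It remains to bound the average of $E$. Put $b_i=a_i\ell_i/\lambda_i$ and label the sub-populations so that $r=b_2/b_1\le1$. Write $\ell=\ell_1$, $m=m_1$ and $Z=x_1+rx_2$. The function $Z(t)$ is Lipschitz.

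If both $x_i<1$, then $a_i[s_i(y_i)-\phi_i]=-\Delta x_i+a_i\ell_i^2x_i(1-x_i)$. The budget and the inequality $1-x_1\ge E$ give

$$b_1\dot Z=\sum_i a_i[s_i(y_i)-u_i]\ge\Delta E+a_1\ell^2x_1(1-x_1)\ge a_1\ell E(m+\ell x_1).$$

At almost every time with $x_1<1=x_2$, we have $\dot x_2=0$ and $E=-x_1$. The inequality $u_1\le\phi_1+y_1$ then gives $\dot Z\ge\lambda_1E(\phi_1+\ell x_1)$. Since $\phi_1=m+1-\ell$, these two cases show that, almost everywhere on $\{Z<1\}$,

$$\frac{\dot Z}{\lambda_1}\ge\begin{cases}E\,(m+\ell x_1),&E\ge0,\\ E\,(m+\ell x_1+1-\ell),&E<0.\end{cases}\tag{12}$$

For $Z<1$, let $\xi=0$ if $Z\le r$ and $\xi=(Z-r)/(1-r)$ otherwise. The identity $Z-r=(1-r)x_1-rE$ and the bound $x_2\le1$ show that

$$E\ge0\ \Rightarrow\ x_1\ge\xi,\qquad E<0\ \Rightarrow\ |E|\le x_1\le\xi.\tag{13}$$

Set $\psi(Z)=\ell/(m+\ell\xi)$ for $Z<1$ and $\psi(Z)=0$ for $Z\ge1$. We claim that, almost everywhere,

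$$E-\psi(Z)\dot Z/\lambda_1\le1-\ell.\tag{14}$$

There are three cases.

1. If $Z\ge1$, the left side is $E\le1-Z\le0$.
2. If $Z<1$ and $E\ge0$, then by (12) and (13) the left side is at most $(1-\ell)E\le1-\ell$.
3. If $Z<1$ and $E<0$, then by (12) and (13) it is at most $(1-\ell)|E|(\psi-1)\le(1-\ell)\xi\psi\le1-\ell$.

Both $Z$ and $\psi$ are bounded, so $\int_0^T\psi(Z)\dot Z\,dt=\int_{Z(0)}^{Z(T)}\psi(z)\,dz$ is bounded in $T$. Averaging (14) and using (11) yields

$$V_{\rm dyn}-V_{\rm fix}\le(1-\ell)L.$$

Finally, $V_{\rm fix}\ge v_1\ge L/\ell$, and $J_{\rm fix}\ge\phi_1v_1+L\ge(1-\ell)L/\ell+L=L/\ell$. Hence

$$J_{\rm fix}-J_{\rm dyn}=V_{\rm dyn}-V_{\rm fix}\le\ell(1-\ell)\min(V_{\rm fix},J_{\rm fix})\le\tfrac14\min(V_{\rm fix},J_{\rm fix}).\qquad\square$$

#### 2.3.3 When Is a Fixed Allocation Sufficient?

The quantity $\kappa_i=k_i/\lambda_i$ is the cost, in resource multiplied by time, of one additional recovery. Let $V_{\rm knap}\le V_{\rm fix}$ be the knapsack value, that is, the maximum of $\sum_{i\in S}v_i$ subject to $\sum_{i\in S}a_i\phi_i\le M$.

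**Proposition 3** *Under (2) and (3),*

$$V_{\rm dyn}\le\frac{\kappa_{\max}}{\kappa_{\min}}V_{\rm fix},\qquad V_{\rm dyn}\le V_{\rm knap}+\max_i v_i.$$

*In particular, if all $\kappa_i$ are equal, then $V_{\rm dyn}=V_{\rm fix}$.*

*Proof* Let $Y=\sum_i\kappa_iv_i(1-y_i)$, so that $\dot Y\le M-\sum_i a_is_i(y_i)$. For $\delta>0$, (6) shows that the right side is negative on the compact set of states with $Y\ge\kappa_{\max}V_{\rm fix}+\delta$. It is therefore bounded away from zero there, and so $\limsup_{t\to\infty} Y\le\kappa_{\max}V_{\rm fix}$. The first bound follows from $Y\ge\kappa_{\min}\sum_i v_i(1-y_i)$.

For the second, let $\pi_i=u_i/(\phi_i+y_i)\in[0,1]$. Since $\frac{d}{dt}\log(\phi_i+y_i)=\lambda_i(1-y_i-\pi_i)$, we have $\langle1-y_i\rangle_T=\langle\pi_i\rangle_T+O(1/T)$. Also $\sum_i a_i\phi_i\pi_i\le M$. Thus $V_{\rm dyn}$ is at most the value of the fractional knapsack problem. That problem has an optimum with at most one fractional item (Dantzig 1957), and removing this item leaves a feasible set. □

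## 3 Results

We now show that the constants in Theorems 1 and 2 cannot be improved, using indivisible resources for the factor $1/2$. The constructions rest on three elementary estimates, collected in Lemma 6 (Appendix B).

### 3.1 Rotation of Indivisible Teams

When $\phi<1$, the function $g$ is discontinuous at $c=\phi$. By (5), any permanent shortfall, however small, loses at least a fraction $1-\phi$ of the benefit. A small temporary shortfall loses almost nothing, provided that it is followed by enough full treatment. Rotation exploits this difference.

**Theorem 4** *Suppose that (3) holds and the resource consists of identical indivisible teams. Then $V_{\rm dyn}/V_{\rm fix}$ can be arbitrarily close to $4/3$ with two identical sub-populations. With $n\ge2$ identical sub-populations, $J_{\rm fix}/J_{\rm dyn}$ can exceed any number below $2-1/n$.*

*Proof* Take $v=1$ and $1/n<\phi<1$. Let there be $2n-1$ teams, each supplying capacity $\phi-\Delta$, where $\Delta>0$ is small. Any fixed allocation leaves some sub-population with at most one team. By (5),

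$$V_{\rm fix}\le n-1+\phi,\qquad J_{\rm fix}\ge n\phi+1-\phi.$$

Now give each sub-population in turn one team for one unit of time, while all the others have two. Put $\omega=e^{\lambda(1-n\phi)}<1$ and $K=\omega\lambda/(1-\omega)$.

Suppose that $y\le K\Delta$ when a sub-population begins its turn, as holds on its first turn. By Lemma 6(b), $y\le e^{\lambda(1-\phi)}(K+\lambda)\Delta$ throughout the turn. This is below $\phi-2\Delta$ for small $\Delta$. Lemma 6(a) therefore applies during the next $n-1$ units of time, and returns $y$ to at most $\omega(K+\lambda)\Delta=K\Delta$.

Thus $y=O(\Delta)$ uniformly in time, so $V\to n$ and $J\to n\phi$ as $\Delta\to0$. Letting $\phi\downarrow1/n$ proves both claims. □

For example, take two identical sub-populations with $\beta=2$ and $\eta=0.65$, so that untreated prevalence is $0.5$. Suppose that each of three teams can treat just under $17.5\%$ of a sub-population. The best fixed assignment gives prevalences of $0.175$ and about $0.325$. Alternating the third team holds both near $0.175$, which raises the benefit by about $30\%$.

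### 3.2 Performance of a Relay with a Divisible Budget

The previous example disappears if the resource is divisible, since the third team could simply be split. We therefore use a different schedule, which we call a *relay*. Each sub-population in turn is driven very close to saturation. It then tolerates a small shortfall while the next, faster one is treated, after which it receives nothing until the following cycle.

**Theorem 5** *Assume (2) and (3).*

*(A) Let $n\ge2$, and let the sub-populations have equal sizes, equal costs, $\beta_i=2$ and $\eta_i=2/3$. For any $R<\frac43\left(1-\frac1{2n}\right)$, there are rates $\mu_i$, a budget and a piecewise constant periodic schedule with $V>R\,V_{\rm fix}$.*

*(B) For $n=2$, there are parameters and piecewise constant periodic schedules for which $V/V_{\rm fix}$ and $J/J_{\rm fix}$ are arbitrarily close to $5/4$ and $3/4$, respectively.*

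*Consequently, the supremum of $V_{\rm dyn}/V_{\rm fix}$ is $4/3$ over all $n$, and $5/4$ for $n=2$.*

*Proof* We treat both cases with one construction, using a small $\varepsilon\in(0,1/8)$.

*Parameters.* In case (A), $\phi_i=1/2$, and we choose units so that $a_i=v_i=1$. In case (B), take

$$a_1=a_2=1,\qquad (v_1,v_2)=(1,\tfrac12),\qquad(\phi_1,\phi_2)=(\tfrac12,\theta),\qquad 3\varepsilon\le\theta\le\tfrac14.$$

In both cases let $M=\frac12+\phi_n-\Delta$, where $\Delta\in(0,\varepsilon]$ is fixed last.

Starting from $\varepsilon_1=\varepsilon$, choose $\lambda_1,\varepsilon_2,\lambda_2,\dots,\varepsilon_n,\lambda_n$ in this order, as follows. Take $\lambda_i\ge1$ so large that giving the whole budget to $i$ for time $\varepsilon_i$ brings $y_i$ to at most $\varepsilon_i$. We require this from every state in $[0,1]$, except that for $i=1$ in case (B) we require it only from $y_1\le2\varepsilon$. Then set

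$$\varepsilon_{i+1}=\frac{\varepsilon_i\,e^{-\lambda_i/2}}{3\lambda_i}\le\frac{\varepsilon_i}{3}.\tag{15}$$

These choices can be made independently of $\Delta$. In case (A), Lemma 6(c) applies because $M\ge7/8>9/16$. In case (B), it applies to $i=2$ because $M\ge1/2>(1+\theta)^2/4$, while Lemma 6(a) applies to $i=1$ because $M\ge1/2+2\varepsilon$. Finally, put $\Delta=\varepsilon_n$.

*Schedule.* One period consists of phases $1,\dots,n$. Phase $i$ has two parts.

1. A *burst* of length $\varepsilon_i$, in which $c_i=M$.
2. A *hold* of length $\tau_i=1-\varepsilon_1-\dots-\varepsilon_i$, in which $c_i=\phi_i+\varepsilon_i$ and, if $i\ge2$, $c_{i-1}=\frac12-\varepsilon_i-\Delta$.

All other allocations are zero, so the budget is respected. The period is at most $n$, each $\tau_i\ge1-2\varepsilon$, and phase $i+1$ lasts exactly $\tau_i$.

*Benefit of the schedule.* After burst $i$ we have $y_i\le\varepsilon_i$. By Lemma 6(a), this persists through hold $i$. For $i<n$, the hold ends with $y_i\le\varepsilon_ie^{-\lambda_i\tau_i/2}$.

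During phase $i+1$, the integral of the shortfall $\frac12-c_i$ is at most $\frac12\varepsilon_{i+1}+\varepsilon_{i+1}+\Delta\le3\varepsilon_{i+1}$. Lemma 6(b) and (15) give, throughout that phase,

$$y_i\le e^{\lambda_i\tau_i/2}\left(\varepsilon_ie^{-\lambda_i\tau_i/2}+3\lambda_i\varepsilon_{i+1}\right)\le2\varepsilon_i.$$

In case (B), this also shows inductively that every period begins with $y_1\le2\varepsilon$, as required.

In each period, therefore, $y_i\le2\varepsilon$ for a time at least $2(1-2\varepsilon)$ if $i<n$, and at least $1-2\varepsilon$ if $i=n$. It follows that

$$V\ge\frac{(1-2\varepsilon)^2}{n}\Big(2\sum_{i<n}v_i+v_n\Big).\tag{16}$$

*Comparison with fixed allocations.* In case (A), $M<1$, so at most one sub-population can be saturated. Every unsaturated one has $g(c)\le c$ by (5). Hence $V_{\rm fix}\le1+(M-\frac12)<\frac32$, whereas (16) gives $V\ge(1-2\varepsilon)^2(2-1/n)$. Taking $\varepsilon$ small proves (A).

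In case (B), the first sub-population can be saturated, but not both together. By (5), $1\le V_{\rm fix}\le1+\theta/2$. Moreover $J_0=2+\theta/2$, and (16) gives $V\ge\frac54(1-2\varepsilon)^2$. Letting $\theta,\varepsilon\to0$ and using Theorem 2 proves (B). The final statement follows from Theorems 1 and 2. □

## 4 Discussion

Under our assumptions, finding the best equilibrium does not solve the long-term allocation problem, but it secures at least three quarters of the attainable benefit. The guarantee also holds for each sub-population separately. By (10), if a planner picks a uniformly random moment in a periodic schedule and adopts that allocation from the outset, every sub-population receives in expectation at least three quarters of its benefit under the schedule.

The identity (9) shows where the constant comes from. Inequality (7) is nearly tight when $\phi=1/2$, prevalence is close to saturation and the shortfall is much smaller than $y$. The value $\phi=1/2$ corresponds to a treatment that removes two thirds of endemic infection. Such a sub-population can spend about half its time just short of saturation with almost no loss, although the same shortfall made permanent would halve its benefit.

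The sub-populations in Theorem 5(A) become identical once time is rescaled separately in each, as in Dangerfield et al. (2019). That rescaling is harmless for fixed allocations. With reallocation, the time scales alone make the difference between no gain (Proposition 3) and a gain approaching one third. Our relay uses extremely different time scales, so it identifies the worst case and is not a practical recommendation. Proposition 3 shows that, with a divisible budget, the gain is small when recoveries have similar costs or when each $v_i$ is small compared with the knapsack value. Indivisible teams give substantial gains at ordinary parameter values.

We have not determined two constants for divisible budgets. For each fixed $n\ge3$, the supremum of $V_{\rm dyn}/V_{\rm fix}$ lies between $\frac43(1-\frac1{2n})$ and $\frac43$. The supremum of $J_{\rm fix}/J_{\rm dyn}$ over all $n$ lies between $4/3$ and $2$. Our guarantees also depend on the independence of the epidemics and on the saturated initial state. From higher initial prevalence, a fixed allocation may fail to reach the best equilibrium, and the advantage of reallocation noted by Dangerfield et al. (2019) must then be considered as well.

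## 5 Appendix

### A Sub-populations That Cannot Be Saturated

Suppose $a\phi>M$. We show that this sub-population can be replaced by one with $a'\phi'=M$ without changing the benefit or burden of any schedule.

Here $c(t)\le M/a<\phi$, so $u=c$. Put $p=g(M/a)$, so that $0<p<\min(1,\phi)$. Let $y$ and $\tilde y$ be the solutions under the same schedule, started at $0$ and $1-p$. Comparison with the constant allocation $M/a$ gives $\liminf y\ge1-p$ and $\tilde y\ge1-p$. Their difference satisfies

$$\frac{d}{dt}(\tilde y-y)=\lambda(1-\phi-y-\tilde y)(\tilde y-y).$$

The upper limit of $1-\phi-y-\tilde y$ is at most $(p-\phi)-(1-p)<0$. Hence $\tilde y-y\to0$, and we may use $\tilde y$ in all long-term averages. Now substitute

$$1-\tilde y=p(1-y'),\quad1+\phi=p(1+\phi'),\quad c=p^2c',\quad\lambda'=p\lambda,\quad v'=pv,\quad a'=p^2a.$$

By (5), $a'\phi'=ap(1+\phi-p)=M$, so $c'\le\phi'$. The primed variables satisfy (4) with $y'(0)=0$. Resource use, benefit and burden are unchanged, since $a'c'=ac$, $v'(1-y')=v(1-\tilde y)$ and $v'(\phi'+y')=v(\phi+\tilde y)$.

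### B Estimates for a Single Sub-population

**Lemma 6** *Let $y$ solve (4) with $y(0)\in[0,1]$, and let $\delta>0$.*

*(a) If $y(0)\le\delta$ and $c(t)\ge\phi+\delta$, then $y(t)\le y(0)e^{-\lambda\phi t}$.*

*(b) If $\phi\le1$ and $c(t)\ge\phi-d(t)$ with $d\ge0$, then $y(t)\le e^{\lambda(1-\phi)t}\left(y(0)+\lambda\int_0^td(\sigma)\,d\sigma\right)$.*

*(c) Let $c_*>(1+\phi)^2/4$. If $c(t)\ge c_*$ on $[0,\delta]$, then $y(\delta)\le\delta$ whenever $\lambda$ exceeds a threshold depending only on $\phi$, $c_*$ and $\delta$.*

*Proof* (a) While $y\le\delta$, all infected hosts are treated, so $\dot y=-\lambda y(\phi+y)\le-\lambda\phi y$.

(b) We have $u\ge\phi-d$ and $s(y)\le\phi+(1-\phi)y$. Thus $\dot y\le\lambda[(1-\phi)y+d]$, and Gronwall's inequality applies.

(c) Since $s(y)\le(1+\phi)^2/4$, whenever $y\ge\delta$ we have

$$\dot y=\lambda\max\{-y(\phi+y),\,s(y)-c\}\le-\lambda\min\{\delta\phi,\ c_*-(1+\phi)^2/4\}.$$

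For large $\lambda$, the right side is at most $-1/\delta$. □
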